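# The Value of Luck in Structured Bandits: Expected γ-Regret via a Lottery DEC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\gamma$-regret of a bandit algorithm can be negative, so one lucky run can pay for many unlucky ones. We ask how much such luck is worth. It can be decisive: on an instance for which Glasgow and Rakhlin (2023) obtain $\gamma$-regret of order $\sqrt T$ with constant probability, the minimax *expected* $\gamma$-regret is below $-T^{0.95}$. We answer the question for every finite class $\mathcal F$. Up to a slowdown polynomial in $\log(|\mathcal F|T)$ and an additive error $\tilde O(\sqrt T)$, every algorithm is matched by a lottery that draws a certificate of Decision-Estimation Coefficient (DEC) type before the first round and then fulfills it with high probability. This characterizes the minimax expected $\gamma$-regret with leading constant one. It also characterizes the best probability of attaining a given approximation, even when that probability is polynomially small, through fractional covers by subclasses of small $\gamma$-DEC.

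## 1 Introduction

In a structured bandit problem, a learner knows a class $\mathcal F$ of functions from an action set $\Pi$ to $[0,1]$. It plays $\pi_1,\dots,\pi_T$ and observes noisy values of an unknown $f\in\mathcal F$. When maximizing $f$ is out of reach, performance is measured by the $\gamma$-regret (Kakade et al., 2007; Streeter and Golovin, 2008),
$$\mathsf{Reg}_\gamma(T):=\sum_{t=1}^T\big(\gamma\max f-f(\pi_t)\big),\qquad \gamma\in(0,1].$$
Glasgow and Rakhlin (2023) introduced the $\gamma$-DEC to study the minimax value
$$\mathfrak R_\gamma(T):=\inf_{\rm Alg}\max_{f\in\mathcal F}\mathbb E^f[\mathsf{Reg}_\gamma(T)].$$
Under localization and regularity conditions, they show that regret of about $T$ times the $\gamma$-DEC occurs with constant probability, and that a nearly matching upper bound holds with high probability.

For $\gamma=1$ the regret is nonnegative, so a lower bound in probability gives one in expectation. For $\gamma<1$ the learner can gamble. A search that finds the true optimum with probability $T^{-0.1}$ is invisible to bounds that hold with constant probability, yet it can earn order $T^{0.9}$ in expectation. This suggests a question:

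> *What can a learner achieve by relying on luck, beyond what it can achieve reliably?*

We first show that the $\gamma$-DEC does not supply the answer. In the main example of Glasgow and Rakhlin it predicts the wrong sign for $\mathfrak R_\gamma(T)$ (Proposition 2). Moreover, classes with essentially the same $\gamma$-DEC can need polynomially different horizons to reach nonpositive expected $\gamma$-regret (Proposition 3). The reason is that a gamble may require several successive discoveries, while the DEC looks only one discovery ahead.

Our main result is that all the gambling can be done before the first round. Theorem 1 converts an arbitrary algorithm into a distribution over *certificates*, which are bounds of DEC type against model-dependent benchmarks. Theorem 2 fulfills any certificate with high probability. Together they determine $\mathfrak R_\gamma(T)$ in terms of a *lottery $\gamma$-DEC* (Corollary 1). The conversion preserves the expected reward of every model at once, so it also applies to any other benchmark and to any prior.

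The same method gives a strong converse in terms of the original $\gamma$-DEC (Theorem 3). To maximize the probability of small $\gamma$-regret, it is nearly optimal to guess a subclass of small $\gamma$-DEC and hope that it contains the truth.

### 1.1 Organization

Section 2 contains the definitions and theorems. Sections 3 and 4 explain the ideas behind the lower and upper bounds, and Section 5 discusses related work. Section 6 treats two examples. The remaining proofs are in Sections 7 and 8.

## 2 Preliminaries and Theorem Statements

### 2.1 Structured Bandits and the Lottery DEC

The sets $\Pi$ and $\mathcal F\subseteq[0,1]^\Pi$ are finite, with $|\mathcal F|\ge2$. No bound depends on $|\Pi|$. Under the model $f$, the observed reward is $y_t=f(\pi_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. We write $\mathbb P^f$ and $\mathbb E^f$ for the resulting law and expectation, and
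$$X:=\frac1T\sum_{t=1}^Tf(\pi_t)$$
for the average reward. For a distribution $p$ on $\Pi$, let $f(p):=\mathbb E_{\pi\sim p}f(\pi)$ and $\|f\|_p^2:=\mathbb E_{\pi\sim p}f(\pi)^2$. A *reference* is any function $\bar f:\Pi\to[0,1]$. The $\gamma$-DEC of $S\subseteq\mathcal F$ is
$$\mathsf{dec}^\gamma_\epsilon(S):=\sup_{\bar f}\inf_p\max\big\{\gamma\max f-f(p):\ f\in S\cup\{\bar f\},\ \|f-\bar f\|_p\le\epsilon\big\}.$$

**Definition 1 (Certificate).** A *certificate* is a pair of functions $u:\mathcal F\to(-\infty,1]$ and $\ell:\mathcal F\to[0,\infty)$ with the following property. For every reference $\bar f$ there is a *schedule* of distributions $p_1,p_2,\dots$ such that, for all $f\in\mathcal F$ and $n\ge1$,
$$\sum_{t\le n}\|f-\bar f\|_{p_t}^2\le1\quad\Longrightarrow\quad\sum_{t\le n}\big(u(f)-f(p_t)\big)\le\ell(f).\tag{1}$$
Its *value* at radius $\epsilon$ is $b_\epsilon(f):=u(f)-\epsilon^2\ell(f)$.

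A certificate promises the reward rate $u(f)$ after a start-up cost $\ell(f)$. Condition (1) is a constrained DEC bound at each radius $\epsilon=n^{-1/2}$. Under the average of $p_1,\dots,p_n$, every model within distance $\epsilon$ of $\bar f$ earns at least $b_\epsilon(f)$. Like the DEC, the condition involves no noise and no adaptivity.

**Definition 2 (Lottery $\gamma$-DEC).** A *lottery* is a finitely supported distribution $\nu$ over certificates. Define
$$\mathsf{ldec}^\gamma_\epsilon(\mathcal F):=\inf_\nu\max_{f\in\mathcal F}\ \big\{\gamma\max f-\mathbb E_\nu\, b_\epsilon(f)\big\}.$$

The order of the quantifiers matters. The model is chosen without seeing the outcome of the lottery, and the reference is chosen after that outcome is known.

Throughout, $\eta,\delta\in(0,1/2]$ are parameters, logarithms are natural, and
$$\Lambda:=\log\frac{|\mathcal F|}{\delta},\qquad \epsilon_-:=\frac{10^{-5}\eta^2}{\Lambda^3\sqrt T},\qquad\epsilon_+:=\frac{18\Lambda}{\sqrt T}.$$

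### 2.2 Lower Bound

**Theorem 1.** *Fix any $T$-round algorithm and any $0<\epsilon\le\epsilon_-$.*

*(a) There is a lottery $\nu$ such that, for all $f\in\mathcal F$ and $x\in\mathbb R$,*
$$\nu\big(b_\epsilon(f)\ge x-9\epsilon\big)\ge(1-\eta)\,\mathbb P^f(X\ge x)-\delta.$$

*(b) If $\eta\le1/8$, there is a lottery $\nu$ such that, for all $f\in\mathcal F$,*
$$\mathbb E_\nu\, b_\epsilon(f)\ge\mathbb E^fX-9\epsilon-3\delta.$$

Part (a) preserves small probabilities multiplicatively, and $\delta$ affects the radius only through a logarithm. Part (b) loses no multiplicative factor. This is essential, because losing a factor $1-\eta$ in the reward can change the $\gamma$-regret by order $\eta T$.

### 2.3 Upper Bounds

**Theorem 2.** *For every certificate and every $f\in\mathcal F$, Algorithm 1 satisfies*
$$\mathbb P^f\big(X\ge b_{\epsilon_+}(f)-2\epsilon_+\big)\ge1-2\delta\qquad\text{and}\qquad\mathbb E^fX\ge b_{\epsilon_+}(f)-\epsilon_+^2-\delta.$$

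A learner can draw a certificate from a lottery and then run Algorithm 1. Combining this with Theorem 1(b) gives the characterization.

**Corollary 1.** *Let $T\ge2$, $\delta=1/T$ and $\eta=1/8$. For every finite class and every $\gamma\in(0,1]$,*
$$T\big(\mathsf{ldec}^\gamma_{\epsilon_-}(\mathcal F)-9\epsilon_-\big)-3\ \le\ \mathfrak R_\gamma(T)\ \le\ T\,\mathsf{ldec}^\gamma_{\epsilon_+}(\mathcal F)+325\Lambda^2.$$

**Remark 1.** Both theorems hold model by model, so they can be averaged over any prior $\mu$. Up to the same errors, the Bayes-optimal average reward lies between the values of $\sup_{(u,\ell)}\mathbb E_{f\sim\mu}b_\epsilon(f)$ at $\epsilon_+$ and at $\epsilon_-$.

The next bound limits how much time luck can save. Section 6.2 shows that its factor $1/\zeta$ is necessary up to logarithms.

**Proposition 1.** *Let $\zeta\in(0,1)$ and $n=\lceil\zeta^{-1}\log(3/\delta)\rceil$. Fix a $T$-round algorithm with average reward $X$. There is a $2nT$-round algorithm whose average reward under each $f$ is, with probability at least $1-\delta$, at least*
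$$\mathbb E^fX-2\zeta-\sqrt{2\log(6n/\delta)/T}.$$

### 2.4 Small Probabilities of Success

For $\Delta\ge0$, define the optimal success probability and the *coverage* by
$$\mathsf{succ}(T,\Delta):=\sup_{\rm Alg}\min_{f\in\mathcal F}\mathbb P^f\big(\mathsf{Reg}_\gamma(T)\le\Delta T\big),\qquad \mathsf{cov}_\epsilon(\Delta):=\max_\lambda\min_{f\in\mathcal F}\mathbb P_{S\sim\lambda}(f\in S).$$
Here $\lambda$ ranges over distributions on subclasses $S$ with $\mathsf{dec}^\gamma_\epsilon(S)\le\Delta$. Thus $1/\mathsf{cov}_\epsilon(\Delta)$ is the fractional cover number of $\mathcal F$ by such subclasses.

**Theorem 3.** *For every $\Delta\ge0$:*

*(a) If $0<\epsilon\le\epsilon_-$, then $(1-\eta)\,\mathsf{succ}(T,\Delta)\le\mathsf{cov}_\epsilon(\Delta+2\epsilon)+\delta$.*

*(b) If $\zeta>0$ and $\epsilon=\epsilon_+/\sqrt\zeta$, then $\mathsf{succ}(T,\Delta+\zeta+3\epsilon_+)\ge(1-2\delta)\,\mathsf{cov}_\epsilon(\Delta)$.*

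The parameter $\zeta$ is the price of using the $\gamma$-DEC at a single radius. Theorems 1(a) and 2 give the corresponding statement for certificates without it.

## 3 Technical Overview of Lower Bound (Theorem 1)

Without noise, all luck comes from the internal randomness of the algorithm. Once that is fixed, each function determines a sequence of actions. The sequence of $\bar f$ is a natural schedule, since it coincides with the sequence of $f$ until it reaches an action where the two functions differ.

With noise, one would like to fix the $\xi_t$ as well. This fails, because the algorithm may react to arbitrarily small changes in the rewards, while (1) concerns all models near the reference. We need a coupling in which a run on $f$ agrees with the runs on *all* nearby references at once.

We build it by feeding the algorithm artificial rewards, centered at the pointwise median of the remaining models. When some model has drifted away from the median along the actions played, we split off a ball of exponentially distributed radius around it. Inside the ball, the simulation continues with a new median. Each split discards a quarter of the models, so a model is split off only $O(\log|\mathcal F|)$ times. Hence the artificial rewards have nearly the correct law, and a given model is rarely near the boundary of a ball. This gives part (a).

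The coupling distorts probabilities by a factor $1\pm\eta$, which is too much for part (b). However, the resulting loss in expected reward is only $\eta$ times the mean absolute deviation of the reward. Taking the better of two independent copies gains a constant multiple of the same deviation. For small constant $\eta$, the gain pays for the loss.

## 4 Technical Overview of Upper Bound (Theorem 2)

Both directions use the following fact. A *median* of $V\subseteq\mathcal F$ is a reference $m$ such that, at each action, at least half of $V$ lies weakly above $m$ and at least half lies weakly below it.

**Lemma 1.** *Let $\|f\|^2=\sum_\pi w(\pi)f(\pi)^2$ for some weights $w\ge0$, and let $m$ be a median of a nonempty set $V$. If more than three quarters of $V$ lie within distance $\rho$ of a function $g$, then $\|m-g\|\le2\rho$.*

*Proof.* Let $V'$ consist of those members. At each $\pi$, at least half of the $f\in V$ satisfy $|f(\pi)-g(\pi)|\ge|m(\pi)-g(\pi)|$, and at least $|V|/4$ of them belong to $V'$. Hence $\frac{|V|}4\|m-g\|^2\le\sum_{f\in V'}\|f-g\|^2\le|V|\rho^2$. ∎

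**Algorithm 1.** The input is a certificate and $\delta$. Set $V=\mathcal F$ and $B=\lceil80\Lambda\rceil$. Let $\mathsf{Loss}(g)=\sum_t(y_t-g(\pi_t))^2$, summed over all rounds so far. Repeat the following phase until round $T$.

1. Let $p_1,p_2,\dots$ be the schedule for a median of $V$.
2. For $n=1,2,\dots$:
   - Play a block of $B$ independent draws from $p_n$.
   - Set $V'=\{g\in V:\mathsf{Loss}(g)\le\min_{\mathcal F}\mathsf{Loss}+4\Lambda\}$.
   - If $0<|V'|\le\frac34|V|$, replace $V$ by $V'$ and begin a new phase.

While a phase continues, Lemma 1 shows that the truth is close to the median, so (1) bounds the shortfall. The number of phases is at most
$$D:=1+\lfloor\log_{4/3}|\mathcal F|\rfloor\le4\Lambda.$$

## 5 Comparison to Other Works on the DEC

**Expectations and quantiles.** Foster et al. (2021, 2023) bound ordinary regret by the DEC up to multiplicative factors. The closest work is Glasgow and Rakhlin (2023), who identified the need for leading constant one when $\gamma<1$. Their theorems are statements in probability, and our examples do not contradict them. We reuse their stopping argument in the proof of Theorem 3(a).

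Chen et al. (2024) and Bongole et al. (2026) give quantile lower bounds through interactive versions of the Fano and Le Cam methods. Xu (2026) matches such bounds from above under calibration and growth conditions. These works pass from quantiles to expectations by using nonnegativity of the loss. Shifting the $\gamma$-regret to make it nonnegative turns their constant-factor losses into errors of order $T$.

**Fractional covers.** Chen et al. (2024) and Hanneke and Wang (2025) characterize bandit learnability by the best probability of guessing a good action without data. Our coverage replaces the guessed action by a guessed subclass of small $\gamma$-DEC, and thereby describes the success probability at each horizon.

**Techniques.** Carving balls of random radius comes from low-diameter decompositions (Linial and Saks, 1993; Bartal, 1996). Using a median as the reference is the real-valued form of halving (Littlestone, 1988; Hegedűs, 1995). Making an outcome depend on a seed rather than on samples is the aim of replicability (Impagliazzo et al., 2022; Esfandiari et al., 2023). Simulating in phases of bounded divergence resembles protocol compression (Barak et al., 2010).

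**Limitations.** The radii in Corollary 1 correspond to horizons a factor $O(\Lambda^8)$ apart, whereas the usual DEC bounds lose a single power of $\log|\mathcal F|$. We do not know the best exponent. Our proofs use Gaussian noise, and we make no computational claims.

## 6 Examples

### 6.1 The Example of Glasgow and Rakhlin

Fix $\gamma\in(0,1)$ and $K\ge2$, and put $\theta=\sqrt{K/(20T)}$. Actions are pairs $(z,i)$ with $z\in\{\pm1\}^d\cup\{\bot\}$ and $i\in[K]$. For $w\in\{\pm1\}^d$ and $j\in[K]$, let
$$f_{w,j}(z,i)=(1-\gamma)R_w(z)+\gamma\big(1-\theta\,\mathbf 1\{i\ne j\}\big),\qquad R_w(z)=\tfrac2d\big(\langle z,w\rangle-\tfrac d2\big)_+,$$
with $R_w(\bot)=0$. This is the hard subclass in Section 6.2 of Glasgow and Rakhlin (2023). For large constant $K$ and $T\le e^{d/8}$, they find a $\gamma$-DEC of order $\sqrt{K/T}$ at radius $1/(3\sqrt T)$. They deduce $\gamma$-regret of order $\sqrt{KT}$ with constant probability.

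**Proposition 2.** *For $T=\lfloor e^{d/8}\rfloor$ and all sufficiently large $d$, this class has $\mathfrak R_\gamma(T)\le-T^{0.95}$.*

*Proof.* Always use $i=1$, and evaluate a vector $z$ by averaging $d^4$ rewards. Evaluate $\lfloor T/(4d^4)\rfloor$ uniformly random vectors, and then the $d$ Hamming neighbors of the empirically best one. Flip every coordinate whose flip improved the estimate, and play the result in all remaining rounds. At least $T/2$ rounds remain.

Except with probability $Te^{-\Omega(d^2)}$, all estimates are accurate to $(1-\gamma)/d$. Suppose this holds and some sampled vector has $\langle z,w\rangle\ge d/2+2$. At such a vector, changing the inner product by $\pm2$ changes the mean by $\pm4(1-\gamma)/d$. So the procedure selects a sample with the largest inner product and then recovers $w$.

By Stirling's formula, a uniform $z$ satisfies this inequality with probability $e^{-(\kappa+o(1))d}$, where $\kappa=\frac34\log3-\log2$. Since $8\kappa<1.0465$, we recover $w$ with probability at least $T^{-0.047}$ for large $d$. Each round has $\gamma$-regret at most $\theta-(1-\gamma)R_w(z)$. The expected total is therefore at most $\theta T-\frac{1-\gamma}2T^{0.953}$, which is below $-T^{0.95}$ for large $d$. ∎

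### 6.2 Gambles with Several Stages

Fix $\gamma\in(0,1)$ and an integer $k\ge1$. Let $N\ge2$, $\Delta\in(0,\gamma/2]$ and $a=\gamma-\Delta$. The actions are the words of length at most $k$ over $[N]$, including the empty word. For $x\in[N]^k$, let
$$f_x(\pi)=\begin{cases}1&\text{if }\pi=x,\\0&\text{if $\pi$ is a nonempty proper prefix of }x,\\a&\text{otherwise.}\end{cases}$$

**Proposition 3.** *This class has the following properties.*

*(a) There is $c_\gamma>0$, independent of $k$, such that $\mathsf{dec}^\gamma_\epsilon(\mathcal F)\le0$ for $\epsilon\le c_\gamma/\sqrt N$. For $\epsilon\ge1/\sqrt N$,*
$$\Delta-1/N\le\mathsf{dec}^\gamma_\epsilon(\mathcal F)\le\Delta+2\epsilon/\sqrt{1-\gamma}.$$

*(b) There are $c,C>0$, depending only on $\gamma$ and $k$, such that for $C\log^2N\le T\le N$,*
$$\Delta T-T\Big(\frac TN\Big)^k\le\mathfrak R_\gamma(T)\le\Delta T-cT\Big(\frac T{N\log^2N}\Big)^k+C\log^2N.$$
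*Moreover, every algorithm has $\mathbb P^f(\mathsf{Reg}_\gamma(T)\ge\Delta T)\ge1-(T/N)^k$ for some $f$.*

Take $\Delta=N^{-1/4}$. The bounds in (a) do not depend on $k$, but the expected $\gamma$-regret changes sign at $T=N^{1-1/(4k)}$, up to logarithms. For $k=1$, nonpositive $\gamma$-regret takes $O(\Delta N\log^2N)$ rounds in expectation and $\Omega(N)$ rounds with high probability. This matches Proposition 1 with $\zeta=\Delta/4$.

*Proof.* Say that a function *marks* a word of length $k$ if its value there exceeds $(1+\gamma)/2$. It marks a shorter nonempty word if its value there is below $a/2$. Then $f_x$ marks exactly the nonempty prefixes of $x$, including $x$. Wherever $f_x$ and $\bar f$ disagree about a mark, their values differ by at least $b:=\min\{\gamma/4,(1-\gamma)/2\}$.

(a) Let $\epsilon<b\sqrt{(1-\gamma)/(N+1)}$. If $\max\bar f>(1+\gamma)/2$, play a maximizer of $\bar f$. Every function in the ball then earns at least $\gamma$.

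Otherwise, let $v$ be a longest word marked by $\bar f$, or the empty word if there is none. Every $f_x$ disagrees with $\bar f$ about $v$ or one of its $N$ children. Put mass $1-\gamma$ uniformly on these $N+1$ words and mass $\gamma$ on a maximizer of $\bar f$. The ball then contains only $\bar f$, whose $\gamma$-regret is nonpositive.

For the lower bound take $\bar f\equiv a$. For any $p$, averaging gives an $x$ whose nonempty prefixes have total mass at most $1/N$. Then $f_x$ lies in the ball and has $\gamma$-regret at least $\Delta-1/N$.

For the upper bound, put mass $\gamma$ on a maximizer of $\bar f$ and the rest on the empty word. The reference has nonpositive $\gamma$-regret. Any model $f$ in the ball satisfies
$$f(p)\ge\bar f(p)-\epsilon\ge\bar f(\emptyset)-\epsilon\ge a-2\epsilon/\sqrt{1-\gamma}.$$

(b) For the upper bound we exhibit a lottery. Draw independent uniform $n$-element sets $I_1,\dots,I_k\subseteq[N]$, and let $M=\lfloor b^{-2}\rfloor+1$. Set $(u,\ell)=(1,kMn)$ on $I_1\times\dots\times I_k$ and $(u,\ell)=(a,kM)$ elsewhere.

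The schedule for $\bar f$ searches from the empty word. At level $j$, it plays each child with last letter in $I_j$ exactly $M$ times, and moves to the first one marked by $\bar f$. If none is marked, it plays the empty word forever. If it reaches length $k$, it plays that word forever.

During the search, the shortfall in (1) is at most $\ell$. If the premise of (1) still holds afterward, then $f_x$ and $\bar f$ agree about every mark tested, so the final action has reward $u(f_x)$. Thus $(u,\ell)$ is a certificate, and
$$\mathsf{ldec}^\gamma_\epsilon(\mathcal F)\le\Delta+\epsilon^2kM-(n/N)^k\big(1-\gamma-\epsilon^2kMn\big).$$
Apply Corollary 1 with $n=\lfloor(1-\gamma)/(2kM\epsilon_+^2)\rfloor$.

For the lower bound, fix the noise and the algorithm's randomness. Suppose $x$ is played under $f_x$. Record the first time this happens. For each nonempty proper prefix of $x$, record the first earlier time it is played, or $0$ if there is none. This record lets us replay the run, so it determines $x$. There are at most $T^k$ records, so a uniform $x$ is played with probability at most $(T/N)^k$. The $\gamma$-regret is at least $\Delta T$ when $x$ is not played, and it is always at least $\Delta T-T$. ∎

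**Remark 2.** Theorem 3 recovers the exponent $k$ from the $\gamma$-DEC of subclasses. If $|S|>\epsilon^{-2k}$, then some word $v$ has more than $\epsilon^{-2}$ children that extend to members of $S$. Take the reference equal to $0$ on the nonempty prefixes of $v$ and to $a$ elsewhere. Any $p$ gives mass below $\epsilon^2$ to the subtree of one of these children, so $\mathsf{dec}^\gamma_\epsilon(S)\ge\Delta-\epsilon^2$. Hence $\mathsf{cov}_\epsilon(\Delta')\le(N\epsilon^2)^{-k}$ whenever $\Delta'<\Delta-\epsilon^2$.

## 7 Proofs of Theorem 1 and Theorem 3(a)

### 7.1 The Coupling

For $\phi:\Pi^T\to[0,1]$, write $\mathbb E^f\phi$ for $\mathbb E^f\phi(\pi_1,\dots,\pi_T)$.

**Lemma 2.** *Fix a $T$-round algorithm and $0<r\le\eta^2/(12000\Lambda^3)$. On one probability space, there are a random sequence $\sigma(\bar f)\in\Pi^T$ for each reference and a random nonempty set $H(f)\subseteq\Pi^T$ for each $f\in\mathcal F$, with the following properties.*

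*(i) Let $\sigma=\sigma(\bar f)$ and $0\le n\le T$. If $\sum_{t\le n}(f(\sigma_t)-\bar f(\sigma_t))^2\le r^2$, then some $h\in H(f)$ agrees with $\sigma$ in its first $\min\{n+1,T\}$ coordinates. This holds in every realization, for all $f$, $\bar f$ and $n$.*

*(ii) For all $f\in\mathcal F$ and $\phi:\Pi^T\to[0,1]$,*
$$\mathbb E\max_{H(f)}\phi\le(1+\eta)\mathbb E^f\phi+\delta,\qquad\mathbb E\Big[\mathbf 1\{|H(f)|=1\}\min_{H(f)}\phi\Big]\ge(1-\eta)\mathbb E^f\phi-\delta.$$

*Proof.* Set $\beta=8rD/\eta$ and $\rho=5\beta\Lambda$. The bound on $r$ and $D\le4\Lambda$ give
$$5D\rho^2\le512000\,\Lambda^5r^2/\eta^2\le\eta^2/(256\Lambda).\tag{2}$$
Draw the algorithm's internal randomness $\omega$ and independent standard Gaussians $\xi_1,\dots,\xi_T$. Given $\omega$, each action is a function of the earlier rewards.

**The tree.** A node $v$ consists of a time $t_v$, rewards $y_1,\dots,y_{t_v}$, and a nonempty set $V_v\subseteq\mathcal F$. The root has $t_v=0$ and $V_v=\mathcal F$. Let $m_v$ be the pointwise lower median of $V_v$. Run the algorithm on the stored rewards, and continue to round $T$ with rewards $m_v(\pi_t)+\xi_t$. Call the resulting action sequence $\pi^v$.

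For $g\in V_v$, let $\tau_g$ be the first $n\le T$ for which
$$\sum_{t_v<t\le n}\big(g(\pi^v_t)-m_v(\pi^v_t)\big)^2>4\rho^2.$$
If $\tau_g$ exists, then $v$ has an outgoing edge $e=(v,g)$ with *exit time* $\tau_g$. For any function $\tilde f$, put
$$d_e(\tilde f):=\Big(\sum_{t_v<t\le\tau_g}\big(\tilde f(\pi^v_t)-g(\pi^v_t)\big)^2\Big)^{1/2}.$$
The child at the end of $e$ has time $\tau_g$ and set $\{f\in V_v:d_e(f)\le\rho\}$, which contains $g$. Its rewards are those of the run at $v$ through round $\tau_g-1$, followed by $g(\pi^v_{\tau_g})+\xi_{\tau_g}$. Thus the action sequences of the child and all its descendants agree with $\pi^v$ through round $\tau_g$.

Since $d_e(m_v)>2\rho$, Lemma 1 shows that the child's set has size at most $\frac34|V_v|$. Every path from the root therefore has at most $D$ nodes. Order the edges leaving each node by exit time, breaking ties by a fixed order on $\mathcal F$.

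**The routes.** Draw independent exponential variables $E_{j,g}$ of mean $\beta$, for $0\le j<D$ and $g\in\mathcal F$. An edge $e=(v,g)$ leaving a node of depth $j$ *$s$-captures* $\tilde f$ if $d_e(\tilde f)\le E_{j,g}+s$. The *$s$-route* of $\tilde f$ starts at the root and repeatedly follows the first edge that $s$-captures $\tilde f$. It stops when there is no such edge. Denote its endpoint by $v_s(\tilde f)$.

For a node $w$, call the edges on the path to $w$ *taken*. Call their earlier siblings, together with all edges leaving $w$, *skipped*. Then $v_s(\tilde f)=w$ exactly when every taken edge $s$-captures $\tilde f$ and no skipped edge does. For $f\in\mathcal F$, say that $w$ is

- *possible* if every taken edge $2r$-captures $f$ and no skipped edge $0$-captures $f$;
- *forced* if every taken edge $0$-captures $f$ and no skipped edge $2r$-captures $f$.

The node $v_0(f)$ is possible. For any two distinct nodes, some edge is taken for one and skipped for the other. So a forced node is the unique possible node. Define
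$$\sigma(\bar f):=\pi^{v_r(\bar f)},\qquad H(f):=\{\pi^w:w\text{ is possible for }f\}.$$

**Property (i).** Let $w=v_r(\bar f)$. Consider a taken or skipped edge $e$ of $w$ with exit time at most $n$. The actions that define $d_e$ are among the first $n$ coordinates of $\pi^w$, so $|d_e(f)-d_e(\bar f)|\le r$. Hence $e$ $2r$-captures $f$ if it is taken, and does not $0$-capture $f$ if it is skipped.

Let $v$ be the last node on the path to $w$ with $t_v\le n$. Starting at $v$, repeatedly follow the first edge that $0$-captures $f$, ending at $w'$. By the previous paragraph, $w'$ is possible. Every edge leaving $v$ with exit time at most $n$ is skipped for $w$, so it does not $0$-capture $f$. Therefore each of $w$ and $w'$ either equals $v$ or descends from $v$ through an edge with exit time at least $n+1$. Both sequences agree with $\pi^v$ through round $\min\{n+1,T\}$, which proves (i).

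**Property (ii).** We first compare a route with a real run.

**Claim 1.** *For $f\in\mathcal F$ and $s\in\{0,2r\}$,*
$$e^{-\eta/4}\,\mathbb E^f\phi-\delta/2\ \le\ \mathbb E\,\phi(\pi^{v_s(f)})\ \le\ e^{\eta/4}\,\mathbb E^f\phi+\delta/2.$$

*Proof of Claim 1.* Except with probability $D|\mathcal F|e^{-4\Lambda}\le\delta/4$, all $E_{j,g}$ are at most $4\beta\Lambda$. Fix such values, so that $E_{j,g}+s\le\rho$, and fix $\omega$.

The route can be generated round by round. In round $t$, at the current node $v$, the actions $\pi_1,\dots,\pi_t$ determine which edges have exit time $t$ and which of them $s$-capture $f$. If one does, follow the first such edge $(v,g)$ and put $\mu_t=g(\pi_t)$. Otherwise put $\mu_t=m_v(\pi_t)$. The algorithm receives $y_t=\mu_t+\xi_t$, and $\mu_t$ is a function of $y_1,\dots,y_{t-1}$.

A captured model has $d_e(f)\le\rho$, so $f\in V_v$ along the whole route. The edge $(v,f)$, if it exists, captures $f$. So the route leaves $v$ no later than $\tau_f$. The rounds that use $m_v$ therefore contribute at most $4\rho^2$ to $\sum_t(\mu_t-f(\pi_t))^2$, and the exit round contributes at most $\rho^2$. Writing $e_t=\mu_t-f(\pi_t)$, we get $\sum_te_t^2\le5D\rho^2$ for every reward sequence.

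Let $Q$ be the law of these rewards, and let $P$ be the law of the real rewards under $f$ given $\omega$. Then
$$\log\frac{dQ}{dP}=\sum_te_t(y_t-\mu_t)+\frac12\sum_te_t^2.$$
Under $Q$, the first sum is sub-Gaussian with variance proxy $5D\rho^2$. By (2), the second term is at most $\eta/8$, and
$$Q\Big(\log\frac{dQ}{dP}>\frac\eta4\Big)\le\exp\Big(-\frac{\eta^2}{128\cdot5D\rho^2}\Big)\le e^{-2\Lambda}\le\frac\delta4.$$
Thus $\mathbb E_Q\phi\le e^{\eta/4}\mathbb E_P\phi+\delta/4$. The same argument applies with $P$ and $Q$ exchanged. Averaging over $\omega$ and the $E_{j,g}$ proves the claim. ∎

Now condition on $(\omega,\xi)$, which fixes the tree. The taken and skipped edges of a node use distinct variables $E_{j,g}$. For each edge, the probability of $2r$-capturing $f$ is at most $e^{2r/\beta}$ times the probability of $0$-capturing it. There are at most $D$ taken edges, and $2rD/\beta=\eta/4$. Multiplying over the edges gives
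$$\mathbb P(w\text{ possible})\le e^{\eta/4}\,\mathbb P(v_0(f)=w),\qquad\mathbb P(w\text{ forced})\ge e^{-\eta/4}\,\mathbb P(v_{2r}(f)=w).$$
Multiply by $\phi(\pi^w)$, sum over $w$, average over $(\omega,\xi)$, and apply Claim 1. Property (ii) follows because $e^{\eta/2}\le1+\eta$ and $e^{-\eta/2}\ge1-\eta$. ∎

### 7.2 From the Coupling to a Certificate

Let $r=L^{-1/2}$ for a positive integer $L$, and put $\alpha=r/\sqrt T$. For $h\in\Pi^T$, let $X_f(h)=\frac1T\sum_tf(h_t)$. Let $Y_f(h)$ be the least $y\ge X_f(h)$ such that
$$\sum_{t>n}f(h_t)\le(T-n)y+\alpha T\qquad\text{for all }0\le n\le T.\tag{3}$$
Then $0\le X_f\le Y_f\le1$. Informally, $Y_f(h)$ is the best reward rate that $h$ sustains on a final segment.

**Lemma 3.** *Let $(\sigma^i,H^i)$, for $i=1,\dots,J$, satisfy property (i) of Lemma 2. For each $f$, put*
$$U=\max_i\min_{H^i(f)}Y_f,\qquad W=\max_i\max_{H^i(f)}Y_f,\qquad Z_i=\min_{H^i(f)}X_f.$$
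*Then $u(f)=U-2\alpha$ and $\ell(f)=LT\big(\alpha+\sum_i(W-Z_i)\big)$ define a certificate.*

*Proof.* The schedule for $\bar f$ begins with $J$ segments. Segment $i$ plays $\sigma^i(\bar f)$, with each action repeated $L$ times. After these segments, the schedule plays a maximizer $\bar\pi$ of $\bar f$ forever. Fix $f$ and a time at which the premise of (1) holds. Note that $u(f)\le W$ and $Z_i\le W$.

If segment $i$ is complete, property (i) gives $\sigma^i(\bar f)\in H^i(f)$. That segment contributes at most $LT(W-Z_i)$ to the shortfall.

Suppose the time falls inside segment $i$, after $j<T$ complete repetition blocks. By (i), some $h\in H^i(f)$ agrees with $\sigma^i(\bar f)$ through coordinate $j+1$. For every $0\le n\le T$, (3) gives
$$\sum_{t\le n}\big(u(f)-f(h_t)\big)\le nW-TX_f(h)+(T-n)Y_f(h)+\alpha T\le T(W-Z_i+\alpha).$$
The partial segment contributes $L$ times a convex combination of the cases $n=j$ and $n=j+1$. So the total is at most $\ell(f)$.

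Finally, suppose all segments are complete and $\bar\pi$ has been played $n\ge0$ further times. By Cauchy–Schwarz, the sums of $f$ and $\bar f$ over any final segment of $\sigma^i(\bar f)$ differ by at most $r\sqrt T=\alpha T$. Hence $Y_f(\sigma^i(\bar f))\le\max\bar f+\alpha$ for each $i$, and so $\bar f(\bar\pi)\ge U-\alpha=u(f)+\alpha$. The premise also gives $n|f(\bar\pi)-\bar f(\bar\pi)|\le\sqrt n$. These rounds therefore contribute at most
$$\sqrt n-n\alpha\le\frac1{4\alpha}=\frac{LT\alpha}4,$$
and the total is again at most $\ell(f)$. ∎

### 7.3 Proof of Theorem 1

Take $L=\lfloor1/(8\epsilon^2T)\rfloor$. Then $\epsilon^2LT\le1/8$ and $\alpha\le4\epsilon$, and $r=L^{-1/2}\le4\epsilon\sqrt T$ meets the hypothesis of Lemma 2. Apply Lemma 3 to $J$ independent copies of the coupling. The resulting certificate takes finitely many values, so its law is a lottery. It satisfies
$$b_\epsilon(f)\ge U-\frac18\sum_{i=1}^J(W-Z_i)-9\epsilon.\tag{4}$$

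**Part (a).** Take $J=1$. When $H(f)=\{h\}$, the right side of (4) equals $\frac78Y_f(h)+\frac18X_f(h)-9\epsilon$, which is at least $X_f(h)-9\epsilon$. Apply Lemma 2(ii) with $\phi=\mathbf 1\{X_f\ge x\}$.

**Part (b).** Take $J=2$ and fix $f$. For $G:\Pi^T\to[0,1]$, let $a_G(y)=\mathbb P^f(G>y)$ and $\bar a_G=\min\{a_G,1-a_G\}$. The mean absolute deviation of $G$ is
$$\mathsf{dev}(G):=\int_0^1\bar a_G(y)\,dy=\min_c\mathbb E^f|G-c|.$$
Applying Lemma 2(ii) to both $\mathbf 1\{G>y\}$ and $\mathbf 1\{G\le y\}$ gives
$$\mathbb P\Big(\min_{H(f)}G>y\Big)\ge a_G-\eta\bar a_G-\delta,\qquad\mathbb P\Big(\max_{H(f)}G>y\Big)\le a_G+\eta\bar a_G+\delta.\tag{5}$$
Integrating the first inequality for $G=X_f$ yields
$$\mathbb EZ_i\ge\mathbb E^fX_f-\eta\,\mathsf{dev}(X_f)-\delta.\tag{6}$$

Now take $G=Y_f$ and drop the subscript. If a variable exceeds $y$ with probability $s$, then the larger of two independent copies does so with probability $\psi(s)=2s-s^2$. On $[0,1]$, the function $\psi$ is increasing and $2$-Lipschitz, and $\psi(a)\ge a+\bar a/2$. By (5),
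$$\mathbb P(U>y)-\tfrac14\mathbb P(W>y)\ge\tfrac34\psi(a)-\tfrac52(\eta\bar a+\delta)\ge\tfrac34a+\big(\tfrac38-\tfrac52\eta\big)\bar a-\tfrac52\delta.$$
Integrate over $y\in[0,1]$ and combine with (4) and (6). Using $\mathsf{dev}(X_f)\le\mathsf{dev}(Y_f)+\mathbb E^f(Y_f-X_f)$, we obtain
$$\mathbb E\,b_\epsilon(f)\ge\mathbb E^fX_f+\frac{3-\eta}4\,\mathbb E^f(Y_f-X_f)+\Big(\frac38-\frac{11\eta}4\Big)\mathsf{dev}(Y_f)-9\epsilon-\frac{11}4\delta.$$
For $\eta\le1/8$, the second and third terms are nonnegative. ∎

### 7.4 Proof of Theorem 3(a)

Fix an algorithm and apply Lemma 2 with $r=\epsilon\sqrt T$. Let
$$S=\{f\in\mathcal F:\ \gamma\max f-X_f(h)\le\Delta\text{ for all }h\in H(f)\}.$$
By (ii), $\mathbb P(f\in S)\ge(1-\eta)\mathbb P^f(\mathsf{Reg}_\gamma(T)\le\Delta T)-\delta$. It remains to show that $\mathsf{dec}^\gamma_\epsilon(S)\le\Delta+2\epsilon$ in every realization.

Fix $\bar f$ and write $\sigma=\sigma(\bar f)$. For real $x\in[0,T]$, let $q_x$ be the measure that puts mass $1/T$ on each of $\sigma_1,\dots,\sigma_{\lfloor x\rfloor}$. If $x<T$, it also puts mass $(x-\lfloor x\rfloor)/T$ on $\sigma_{\lfloor x\rfloor+1}$. Complete $q_x$ to a distribution $p_x$ by placing mass $1-x/T$ on a maximizer of $\bar f$.

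Suppose $f\in S$ and $\|f-\bar f\|_{p_x}\le\epsilon$. By (i), $q_x$ is dominated by the empirical distribution of some $h\in H(f)$. Hence
$$\int(\max f-f)\,dq_x\le\Delta+(1-\gamma)\max f.\tag{7}$$

The function $x\mapsto\gamma\max\bar f-\bar f(p_x)$ is continuous and is nonpositive at $0$. If its value at $T$ is at most $\Delta+\epsilon$, then $p_T$ gives the required bound by (7). Otherwise choose $x$ at which it equals $\Delta+\epsilon$, so that
$$\int(\max\bar f-\bar f)\,dq_x=\Delta+\epsilon+(1-\gamma)\max\bar f.\tag{8}$$
The left side is at most $(x/T)\max\bar f$, so $x/T>1-\gamma$.

For $f\in S$ in the ball we have $|\int(f-\bar f)\,dq_x|\le\epsilon$. Subtracting (8) from (7) then gives
$$\big(x/T-(1-\gamma)\big)(\max f-\max\bar f)\le0.$$
Thus $\max f\le\max\bar f$, and
$$\gamma\max f-f(p_x)\le\gamma\max\bar f-\bar f(p_x)+\epsilon=\Delta+2\epsilon.\qquad∎$$

## 8 Proofs of Theorem 2, Theorem 3(b) and Proposition 1

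### 8.1 Proof of Theorem 2

Let $q_t$ be the distribution played in round $t$, and let $Q(g)=\sum_t\|g-f\|_{q_t}^2$ over the rounds so far. With $z=g(\pi_t)-f(\pi_t)$, round $t$ increases $\mathsf{Loss}(g)-\mathsf{Loss}(f)$ by $z^2-2z\xi_t$. Since $|z|\le1$,
$$\mathbb E_{\xi_t}e^{-(z^2-2z\xi_t)/4}=e^{-z^2/8}\le1-z^2/10.$$
It follows that $\exp\big(Q(g)/10-(\mathsf{Loss}(g)-\mathsf{Loss}(f))/4\big)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$\mathsf{Loss}(g)-\mathsf{Loss}(f)\ge\tfrac25Q(g)-4\Lambda\qquad\text{for all $g\in\mathcal F$ at all times.}$$
On this event, $f$ always belongs to $V'$, and every $g\in V'$ has $Q(g)\le20\Lambda$.

Suppose a phase with median $m$ does not end after its $n$th block. Then $|V'|>\frac34|V|$, and every $g\in V'$ satisfies $\sum_{i\le n}\|g-f\|_{p_i}^2\le20\Lambda/B\le1/4$. Lemma 1 gives $\sum_{i\le n}\|f-m\|^2_{p_i}\le1$. By (1), the first $n$ blocks have total shortfall at most $B\ell(f)$. The last block of a phase, which may be incomplete, adds at most $B$. There are at most $D$ phases, so
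$$\sum_{t=1}^T\big(u(f)-f(q_t)\big)\le DB(\ell(f)+1)\le324\Lambda^2(\ell(f)+1)=T\epsilon_+^2(\ell(f)+1).$$
Outside the event, the sum is at most $T$. This proves the bound in expectation.

By the Azuma–Hoeffding inequality, $X\ge\frac1T\sum_tf(q_t)-\epsilon_+$ with probability at least $1-\delta$. This proves the bound in probability when $\epsilon_+\le1$. When $\epsilon_+>1$, that bound is trivial. ∎

### 8.2 Proof of Theorem 3(b)

Suppose $\mathsf{dec}^\gamma_\epsilon(S)\le\Delta$. Set $(u,\ell)=(\gamma\max f-\Delta-\epsilon_+,\ \epsilon^{-2})$ on $S$, and $(u,\ell)=(0,0)$ elsewhere. Given $\bar f$, use a constant schedule whose distribution bounds the maximum in the $\gamma$-DEC by $\Delta+\epsilon_+$.

Models outside $S$, and models of $S$ inside the ball, have nonpositive shortfall. For the others, the premise of (1) forces $n<\epsilon^{-2}$. So $(u,\ell)$ is a certificate, and on $S$ its value is $b_{\epsilon_+}(f)=\gamma\max f-\Delta-\epsilon_+-\zeta$. Draw $S$ from an optimal $\lambda$ and apply Theorem 2. ∎

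### 8.3 Proof of Proposition 1

Run the algorithm $n$ times independently, with average rewards $X_1,\dots,X_n$. Then replay, $n$ more times, the action sequence whose observed average was largest.

Choose $y\in[0,1]$ with $\mathbb P^f(X\ge y)\ge\zeta\ge\mathbb P^f(X>y)$, and put $w=\sqrt{2\log(6n/\delta)/T}$. Each of the following holds with probability at least $1-\delta/3$:

- Some $X_j$ is at least $y$.
- Every observed average is within $w$ of its $X_j$.
- $\sum_j(y-X_j)_+\le2n\,\mathbb E^f(y-X)_++\log(3/\delta)$.

The last follows from the exponential Markov inequality, using $e^z\le1+2z$ on $[0,1]$. When all three hold, the replayed sequence has average reward at least $y-2w$. The overall average is then at least
$$y-\mathbb E^f(y-X)_+-\zeta/2-w=\mathbb E^f\min\{X,y\}-\zeta/2-w\ge\mathbb E^fX-2\zeta-w.\qquad∎$$
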